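\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vecop}{vec}

\title{Global Convergence of Deep Networks with Linear Width\\ under Standard Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Mondelli showed that gradient descent fits $N$ samples with a deep pyramidal network if the first layer has order $N^2$ neurons under LeCun's initialization, or $N$ neurons under a specially chosen one. We prove their convergence theorem under a weaker initial condition and lower both widths. Under LeCun's initialization, $O(N)$ neurons suffice for sub-Gaussian data, with no logarithmic factor. Under a specially chosen initialization, $O(N/d)$ neurons suffice in input dimension $d$, which is optimal. We also prove convergence to zero loss for ReLU networks of depth $L$ under He's initialization, when the hidden layers have width $L^{O(1)}N$ and the constant step size is small enough.
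\end{abstract}

\section{Introduction}

A network with a layer of $N$ neurons can typically interpolate $N$ samples. Its Neural Tangent Kernel (NTK) at a random initialization is also known to be positive definite at about this width \cite{NMM,Ban}. Guarantees that gradient descent (GD) finds an interpolant have needed much more, at least when the initialization is a standard one and all layers are trained with the same step size.

Our starting point is the theorem of Nguyen and Mondelli \cite{NM}. It covers smooth networks in which a wide first layer is followed by layers of non-increasing width. Under LeCun's initialization it needs a first layer of width of order $N^2$, and its extension to ReLU was left open.

\textbf{Main contributions.}
Theorem \ref{thm:main} gives the convergence rate of \cite[Theorem 3.2]{NM} under a weaker initial condition, and it does not assume $N$ neurons in any layer. Section \ref{sec:class} uses it to reduce the width for a special initialization from $N$ to $O(N/d)$. Section \ref{sec:lecun} contains the principal application: under LeCun's initialization the width drops from order $N^2$ to order $N$, and the number of iterations from order $N^{3/2}$ to order $N$. Section \ref{sec:relu} obtains linear width for deep ReLU networks in which all hidden layers are wide. Section \ref{sec:lambda} supplies the random matrix estimate that removes the logarithmic factors.

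\begin{table}[t]
\centering\small
\caption{Sufficient widths for the square loss. Only the dependence on $N$ and $d$ is shown. The depth and the measures of data separation are treated as constants, and our rows for LeCun's and He's initializations refer to sub-Gaussian data.}
\label{tab}
\begin{tabular}{llllll}
\toprule
 & Deep? & Activation & Initialization & Width & Wide layers\\
\midrule
\cite{NM} & Yes & Smooth & LeCun & $O(N^2)$ & First\\
\cite{Song} & No & Smooth & Standard & $\tilde O(N^{3/2})$ & One\\
\textbf{Theorem \ref{thm:lecun}} & Yes & Smooth & LeCun & $O(N)$ & First\\
\midrule
\cite{ZG} & Yes & ReLU & He & $\tilde O(N^8)$ & All\\
\cite{Ng} & Yes & ReLU & Modified LeCun & $N^{3+\epsilon}$ & Last\\
\cite{PC} & No & ReLU & LeCun & $\tilde O(N^{5/4})$ & One\\
\textbf{Theorem \ref{thm:relu}} & Yes & ReLU & He or LeCun & $O(N)$ & All\\
\midrule
\cite{NM} & Yes & Smooth & Special & $N$ & First\\
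\cite{BAM} & Yes & Smooth & Special & $\tilde O(\sqrt N)$, if $d=\tilde\Omega(\sqrt N)$ & All\\
\textbf{Theorem \ref{thm:class}} & Yes & Smooth & Special & $O(N/d)$ & First\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Comparison with related work.}
Table \ref{tab} lists the closest results that we know. For standard initializations, the exponent $1$ is smaller than the earlier ones even with a single hidden layer. Linear or smaller widths have been reached in other settings: with learning rates that may differ between layers \cite{KH}, with a rescaled initialization \cite{Ng}, or with $d\ge N$ \cite{Cha}. The width in \cite{LZB} is $N$ times a power of a radius that grows with the initial loss. A recent analysis of Langevin dynamics \cite{Tsi} lets the weights leave the vicinity of the initialization. It needs width of order $N^2$, and for deep networks it leaves a positive loss floor.

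For ReLU we improve the width but not the running time. Our step size is extremely small, whereas those of \cite{ALS,ZG,Ng} are inverse polynomial. The step size in \cite{PC} is not explicit and depends on the target accuracy. Ours does not depend on the accuracy.

\textbf{Proof techniques.}
As in \cite{NH,NM}, a Polyak--\L{}ojasiewicz (PL) inequality comes from the bottom layers. In \cite{NM} the distance travelled by GD is bounded by summing upper bounds on the gradients, which costs a condition number. We bound each step by the decrease of the residual norm instead. This argument goes back to \L{}ojasiewicz and has been used for over-parameterized models in \cite{OS,Cha}. What makes it effective here is that the PL inequality holds on a ball of \emph{constant} radius, with no need for the NTK to be nearly constant there, while the path has length $O(\sqrt{N/n_1})$ for a first layer of width $n_1$.

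For ReLU, the wide first layer reduces the PL inequality to a statement about one sample at a time, which we prove by the perturbation method of \cite{ALS}. Since a single step need not decrease the loss, we prove descent over long windows of steps. The proof finds a time scale on which the trajectory is almost straight.

\section{Problem Setup}

We keep the notation of \cite{NM}. The inputs $x_1,\dots,x_N$ are the rows of $X\in\RR^{N\times d}$, and the labels form $Y\in\RR^{N\times n_L}$. The network has $L\ge2$ layers and parameters $\theta=(W_l)_{l=1}^L$, where $W_l\in\RR^{n_{l-1}\times n_l}$ and $n_0=d$. For an input $x$, put
\[
h_0=x,\qquad g_l=W_l^Th_{l-1},\qquad h_l=\sigma(g_l),\qquad D_l=\diag(\sigma'(g_l)).
\]
The output is $g_L$. We write $F_1=\sigma(XW_1)$, and $F_L\in\RR^{N\times n_L}$ for the matrix of outputs. Let $r(\theta)=\vecop(F_L-Y)$, let $J(\theta)$ be its Jacobian, and let $\Phi=\frac12\norm{r}^2$. GD is the iteration
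\[
\theta_{k+1}=\theta_k-\eta J(\theta_k)^Tr(\theta_k).
\]
For ReLU, $J$ is the matrix that backpropagation computes with $\sigma'(0)=0$.

Vectors and parameters carry the Euclidean norm $\norm{\cdot}$, and $\norm{\cdot}_2$ is the operator norm. The symbol $\circ$ is the entrywise product. The closed ball of radius $\rho$ around $\theta_0=(W_l^0)_{l=1}^L$ is $\cB(\rho)$. The results for smooth networks use two assumptions.

\begin{assumption}[Pyramidal topology]\label{ass:top}
$n_2\ge n_3\ge\dots\ge n_L$.
\end{assumption}

\begin{assumption}[Activation]\label{ass:act}
For some $\gamma\in(0,1)$ and $\beta>0$, the derivative $\sigma'$ takes values in $[\gamma,1]$ and is $\beta$-Lipschitz. Moreover, $\sigma(0)=0$.
\end{assumption}

These are the assumptions of \cite{NM}, with the requirement $n_1\ge N$ removed.

\section{Main Results}

For $l\ge3$, let $\lambda_l$ be the smallest singular value of $W_l^0$, and let $\lambda_{3\to L}=\prod_{l=3}^L\lambda_l$. With $B$ ranging over $\RR^{N\times n_2}$, define
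\[
\lambda_F=\min_{\norm{B}_F=1}\norm{\sigma(XW_1^0)^TB}_F,\qquad
\lambda_J=\min_{\norm{B}_F=1}\big\|X^T\big(\sigma'(XW_1^0)\circ(B(W_2^0)^T)\big)\big\|_F .
\]
If $n_1\ge N$, then $\lambda_F$ is the smallest singular value of $F_1(\theta_0)$. The quantity $\lambda_J$ can be positive even when $n_1<N$.

\begin{assumption}[Initial condition]\label{ass:init}
For one of the two choices
\[
(\lambda,\kappa)=(\lambda_F,\ \norm{X}_2)\qquad\text{or}\qquad
(\lambda,\kappa)=\big(\lambda_J,\ \norm{X}_2(1+\beta\norm{X}_2\norm{W_2^0}_2)\big),
\]
the number $\mu=\frac\lambda2(\frac\gamma2)^{L-2}\lambda_{3\to L}$ is positive and
\begin{equation}\label{eq:init}
R:=\frac{2\sqrt{2\Phi(\theta_0)}}{\mu}\le\frac12\min\Big(\frac\lambda\kappa,\lambda_3,\dots,\lambda_L\Big).
\end{equation}
\end{assumption}

We call $\omega,H\ge1$ \emph{norm bounds} on a ball if, throughout the ball, $\norm{W_l}_2\le\omega$ for all $l\ge2$ and $\max(\norm{x_i},\norm{\sigma(W_1^Tx_i)})\le H$ for all $i$. We then set $M=LH\omega^{L-1}$. The following theorem is proved in Section \ref{sec:proof}.

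\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:top}, \ref{ass:act} and \ref{ass:init} hold. Let $\omega,H$ be norm bounds on $\cB(2R)$, and let
\[
Q=M^2\Big(N+2L\omega^L(1+\beta)\sqrt{2N\Phi(\theta_0)}\Big).
\]
If $0<\eta\le1/Q$, then GD stays in $\cB(R)$ and converges to a point $\theta_*$ of zero loss, with
\[
\Phi(\theta_k)\le(1-\eta\mu^2)^k\Phi(\theta_0),\qquad
\norm{\theta_k-\theta_*}\le(1-\eta\mu^2)^{k/2}R .
\]
\end{theorem}

For $\lambda=\lambda_F$, the rate $\mu^2$ equals the rate $\alpha_0$ of \cite[Theorem 3.2]{NM}. The first of the two initial conditions of that theorem already implies \eqref{eq:init}; see Appendix \ref{app:compare}.

\subsection{Width $O(N/d)$ suffices for a mirrored initialization}\label{sec:class}

\begin{theorem}\label{thm:class}
Suppose that Assumptions \ref{ass:top} and \ref{ass:act} hold, that $\sigma$ is real analytic and not linear, and that $\sigma'$ has a limit at $+\infty$. Let $2\le d\le N$, and let any $d$ of the inputs be linearly independent. Let
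\[
n_1=2m,\qquad m\ge n_2\lceil N/(d-1)\rceil .
\]
Draw $U\in\RR^{d\times m}$, $V\in\RR^{m\times n_2}$ and $W_3^0,\dots,W_L^0$ with independent non-degenerate Gaussian entries, and set
\[
W_1^0=\begin{bmatrix}U&U\end{bmatrix},\qquad W_2^0=\alpha\begin{bmatrix}V\\-V\end{bmatrix}.
\]
Then almost surely, for every $Y$, Assumption \ref{ass:init} holds for all sufficiently large $\alpha$.
\end{theorem}

The proof is in Appendix \ref{app:class}. The smoothed leaky ReLU of \cite{NM} satisfies the hypotheses. Mirroring and rescaling are taken from lazy training \cite{COB,BAM}. The rank computation is a variant of the two-layer results for generic data in \cite{Zha,MT}.

For fixed $n_2,\dots,n_L$, the order $N/d$ is optimal. The map $\theta\mapsto F_L$ is locally Lipschitz, so its image has measure zero unless
\begin{equation}\label{eq:count}
n_1(d+n_2)+\sum_{l=3}^Ln_{l-1}n_l\ge Nn_L .
\end{equation}

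\subsection{LeCun's initialization: Width $O(N)$ suffices}\label{sec:lecun}

In the rest of Section 3 we assume $d\le N$ and $\norm{x_i}=\sqrt d$, as in \cite[Section 3.2]{NM}. Define
\[
G_*=\E_{w\sim\cN(0,I_d/d)}\big[\sigma(Xw)\sigma(Xw)^T\big],\qquad\lambda_*=\lambda_{\min}(G_*),
\]
and suppose that $\lambda_*>0$. Taking traces gives $\lambda_*\le1$ and $\sqrt N\le\norm{X}_2\le\sqrt{Nd}$. Fix $t\ge1$ and put
\[
s=\sqrt{n_L}+t+\norm{Y}_F/\sqrt N,\qquad p_F=\PP\big(\lambda_F^2<n_1\lambda_*/4\big),
\]
where the probability refers to $W_1^0$ with independent $\cN(0,1/d)$ entries. For bounded labels and fixed $n_L$ and $t$, the number $s$ is bounded. Section \ref{sec:lambda} shows that $p_F$ is small.

\begin{theorem}\label{thm:lecun}
Under Assumption \ref{ass:act}, there is $C=C(\gamma,\beta)$ with the following property. Let the entries of $W_l^0$ be independent $\cN(0,1/n_{l-1})$. Suppose that $\sqrt{n_{l-1}}\ge1.01(\sqrt{n_l}+t)$ for $2\le l\le L$, and that
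\begin{equation}\label{eq:lecun}
n_1\ge C^Ls^2\,\frac{\sqrt N\norm{X}_2}{\lambda_*}.
\end{equation}
Let $0<\eta\le(C^LsNn_1)^{-1}$. With probability at least $1-3Le^{-t^2/2}-e^{-N}-p_F$, GD converges to a point of zero loss and
\[
\Phi(\theta_k)\le\big(1-\eta n_1\lambda_*/C^L\big)^k\Phi(\theta_0).
\]
\end{theorem}

The proof is in Appendix \ref{app:lecun}. The condition on consecutive widths is that of \cite{NM}, and it allows $n_2,\dots,n_L$ to be independent of $N$.

Suppose that $s$ is bounded. For sub-Gaussian data, Corollary \ref{cor} turns \eqref{eq:lecun} into the width $2^{O(L)}N$. For arbitrary data, Theorem \ref{thm:lambda}(a) shows that width $2^{O(L)}N\sqrt d/\lambda_*$ is enough, up to logarithms. The requirement in \cite{NM} is $2^{O(L)}N^2/\lambda_*^2$. At the largest admissible step size, the loss shrinks by a factor $\epsilon$ within $2^{O(L)}(N/\lambda_*)\log(1/\epsilon)$ iterations, which saves a factor $\sqrt N$ over \cite{NM}.

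\subsection{ReLU networks: Width $L^{O(1)}N$ suffices}\label{sec:relu}

\begin{theorem}\label{thm:relu}
There is an absolute constant $C$ with the following property. Let $\sigma(x)=\max(x,0)$, let the entries of $W_l^0$ be independent $\cN(0,2/n_{l-1})$, and let
\begin{equation}\label{eq:relu}
n_1=\dots=n_{L-1}=m\ge L^Cs^2\,\frac{\sqrt N\norm{X}_2}{\lambda_*}.
\end{equation}
There is $\eta_0>0$, depending only on the data, the architecture and $t$, such that the following holds with probability at least $1-e^{-t^2/2}-e^{-N}-p_F$. For every $0<\eta\le\eta_0$, GD converges to a point of zero loss and
\[
\Phi(\theta_k)\le2\exp\big(-\eta m\lambda_*k/4096\big)\Phi(\theta_0).
\]
\end{theorem}

The proof is in Appendix \ref{app:relu}. By homogeneity, multiplying all weights by $\sqrt2$ turns GD from LeCun's initialization into GD from He's, with labels $2^{L/2}Y$ and step size $2^{1-L}\eta$. The theorem therefore also covers LeCun's initialization, at the cost of a factor $2^L$ in the width.

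Some growth of the upper widths is needed for the success probability to tend to one. If $L\ge4$, all entries of $W_3^0$ are negative with probability $2^{-n_2n_3}$. In that case GD never moves, however large $n_1$ is.

\subsection{Lower bound on $\lambda_F$}\label{sec:lambda}

\begin{theorem}\label{thm:lambda}
Let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$.
\begin{itemize}
\item[(a)] If $\delta\in(0,1)$ and $n_1\ge C\frac N{\lambda_*}\log\frac{4N}{\lambda_*}\log\frac N\delta$ for a suitable absolute constant $C$, then $p_F\le\delta$.
\item[(b)] Suppose that $\sigma$ is not linear and that $\max_{i\ne j}|\inner{x_i,x_j}|/d\le N^{-a}$ for some $a>0$. There is $C=C(\sigma,a)$ such that $N\ge C$ and $n_1\ge CN$ imply $\lambda_*\ge1/C$ and $p_F\le e^{-N}$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:lambda}. Part (a) and the bound on $\lambda_*$ are essentially known \cite{NM,NMM}. The additional point is the absence of logarithms in (b), which comes from comparing fourth and second moments.

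\begin{corollary}\label{cor}
Let $\sigma$ be ReLU, or a non-linear function satisfying Assumption \ref{ass:act}. Let the $x_i$ be i.i.d.\ with $\norm{x_i}=\sqrt d$ and sub-Gaussian norm at most $c_1$, and let $d\le N\le d^k$. There is $C'=C'(\sigma,c_1,k)$ such that, for $N\ge C'$, the following holds with probability at least $1-2N^2e^{-\sqrt d/C'}-2e^{-N}$ over the inputs. Conditions \eqref{eq:lecun} and \eqref{eq:relu} are implied, respectively, by
\[
\boxed{n_1\ge C'C^Ls^2N}\qquad\text{and}\qquad\boxed{m\ge C'L^Cs^2N},
\]
and in either case $p_F\le e^{-N}$.
\end{corollary}

These are the data considered in \cite[Theorem 3.3]{NM}. They include $d=\lceil N^{1/k}\rceil$ for every fixed $k$. By \eqref{eq:count}, for constant upper widths no exponent of $N$ below $1$ can work for all $k$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

For an input $x$, let
\[
A(x;\theta)=D_2W_3D_3\cdots D_{L-1}W_L\in\RR^{n_2\times n_L},
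\]
with $A=I$ if $L=2$. For $E\in\RR^{N\times n_L}$ with rows $E_i$, let $B(\theta,E)\in\RR^{N\times n_2}$ have rows $A(x_i;\theta)E_i$. By the chain rule, the blocks of $J(\theta)^T\vecop(E)$ that correspond to $W_1$ and $W_2$ are
\begin{equation}\label{eq:blocks}
X^T\big(\sigma'(XW_1)\circ(BW_2^T)\big)\qquad\text{and}\qquad F_1^TB,\qquad\text{where }B=B(\theta,E).
\end{equation}

\begin{lemma}\label{lem:PL}
Under the assumptions of Theorem \ref{thm:main}, $\norm{J(\theta)^Tv}\ge\mu\norm{v}$ for all $\theta\in\cB(R)$ and all $v$.
\end{lemma}

\begin{proof}
For $l\ge3$, the matrix $W_l$ has at least as many rows as columns and is within $\lambda_l/2$ of $W_l^0$. Hence $\norm{W_lu}\ge\lambda_l\norm{u}/2$ for all $u$. It follows that $\norm{B(\theta,E)}_F\ge(\gamma/2)^{L-2}\lambda_{3\to L}\norm{E}_F$.

Now view the expressions in \eqref{eq:blocks} as linear maps of $B$, and compare them with the same maps at $\theta_0$. Since $\sigma$ is $1$-Lipschitz, the second changes by at most $\norm{X}_2R$ in operator norm. The entries of $\sigma'(XW_1)$ are bounded by $1$ and change by at most $\beta\norm{X}_2R$. So the first changes by at most $\norm{X}_2(R+\beta\norm{X}_2R\norm{W_2^0}_2)$. The map selected in Assumption \ref{ass:init} thus changes by at most $\kappa R\le\lambda/2$, and its value at $B$ has norm at least $\lambda\norm{B}_F/2$.
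\end{proof}

\begin{lemma}\label{lem:lip}
Let $\omega,H$ be norm bounds on a ball containing $\theta$ and $\theta'$, and let $\delta=\norm{\theta'-\theta}$. Suppose that $\sigma$ is ReLU or satisfies Assumption \ref{ass:act}. Then $\norm{g_l(\theta')-g_l(\theta)}\le M\delta$ for every sample and layer, and
\[
\norm{r(\theta')-r(\theta)}\le\sqrt NM\delta,\qquad\norm{J(\theta)}_2\le\sqrt NM .
\]
Under Assumption \ref{ass:act}, we also have
\[
\norm{r(\theta')-r(\theta)-J(\theta)(\theta'-\theta)}\le\sqrt NL\omega^L(1+\beta)M^2\delta^2 .
\]
\end{lemma}

\begin{proof}
Fix a sample, use primes for values at $\theta'$, and write $\Delta_l=W_l'-W_l$. On the ball, $\norm{h_l}\le H\omega^{l-1}$ for $l\ge1$. The identity
\begin{equation}\label{eq:diff}
g_l'-g_l=W_l^T(h_{l-1}'-h_{l-1})+\Delta_l^Th_{l-1}'
\end{equation}
gives $\norm{g_l'-g_l}\le lH\omega^{l-1}\delta$ by induction. The derivative at $\theta$ in the direction $\theta'-\theta$ satisfies $\dot g_1=\Delta_1^Tx$ and
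\begin{equation}\label{eq:deriv}
\dot g_l=W_l^TD_{l-1}\dot g_{l-1}+\Delta_l^Th_{l-1},
\end{equation}
so it obeys the same bound. Finally, let $e_l=\norm{g_l'-g_l-\dot g_l}$. Then $e_1=0$, and subtracting \eqref{eq:deriv} from \eqref{eq:diff} gives
\[
e_l\le\omega\big(e_{l-1}+\tfrac\beta2M^2\delta^2\big)+M\delta^2 .
\]
Thus $e_L\le L\omega^L(1+\beta)M^2\delta^2$. Summing squares over the samples proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $a_k=\norm{r(\theta_k)}$, so that $R=2a_0/\mu$. We prove by induction that
\begin{equation}\label{eq:ind}
\norm{\theta_k-\theta_0}\le2(a_0-a_k)/\mu .
\end{equation}
This is clear for $k=0$. If it holds at step $k$, then $\theta_k\in\cB(R)$ and $a_k\le a_0$. We may assume $a_k>0$, as otherwise GD has stopped. The two lemmas imply $\mu\le\sqrt NM$. Since $Q\ge NM^2$,
\[
\norm{\theta_{k+1}-\theta_k}\le\eta\sqrt NMa_0\le a_0/\mu ,
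\]
and so $\theta_{k+1}\in\cB(2R)$. Expanding the square in $\Phi(\theta_{k+1})$ and applying Lemma \ref{lem:lip}, we get
\begin{equation}\label{eq:descent}
\Phi(\theta_{k+1})\le\Phi(\theta_k)-\eta\Big(1-\frac{\eta Q}2\Big)\norm{\nabla\Phi(\theta_k)}^2\le\Phi(\theta_k)-\frac\eta2\norm{\nabla\Phi(\theta_k)}^2 .
\end{equation}
Lemma \ref{lem:PL} gives $\norm{\nabla\Phi(\theta_k)}\ge\mu a_k$. Therefore
\[
2a_k(a_k-a_{k+1})\ge a_k^2-a_{k+1}^2\ge\eta\norm{\nabla\Phi(\theta_k)}^2\ge\mu a_k\norm{\theta_{k+1}-\theta_k},
\]
that is,
\begin{equation}\label{eq:length}
\norm{\theta_{k+1}-\theta_k}\le2(a_k-a_{k+1})/\mu .
\end{equation}
This proves \eqref{eq:ind} at step $k+1$.

By \eqref{eq:descent} and Lemma \ref{lem:PL}, $\Phi(\theta_{k+1})\le(1-\eta\mu^2)\Phi(\theta_k)$. By \eqref{eq:length}, the path has finite length, and its limit satisfies $\norm{\theta_k-\theta_*}\le2a_k/\mu\le(1-\eta\mu^2)^{k/2}R$. Since $\Phi$ is continuous, $\Phi(\theta_*)=0$.
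\end{proof}

\section{Concluding Remarks}

For sub-Gaussian data and fixed depth, a width proportional to the sample size is enough for GD to reach zero loss from the standard initializations. Two questions are not settled here.
\begin{itemize}
\item Does LeCun's initialization succeed at widths between $N/d$ and $N$? At these widths our bound on the path length no longer keeps the upper layers away from singular matrices.
\item Does Theorem \ref{thm:relu} hold with an inverse polynomial step size, or with upper layers much narrower than $N$? The ReLU question of \cite{NM} asks for a single wide layer, so for $L\ge3$ our answer to it is partial.
\end{itemize}

\appendix

\section{Mathematical Tools}

We use Bernstein's and Hoeffding's inequalities, the existence of an $\epsilon$-net of size at most $(1+2/\epsilon)^n$ on the unit sphere of $\RR^n$, and the following facts.

\begin{itemize}
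\item[(T1)] \cite{Ver}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/2}$. The singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.

\item[(T2)] \cite{Tro}. Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $b$, and let $\E S\succeq aI$. Then $\PP(\lambda_{\min}(S)<a/2)\le Ne^{-a/(8b)}$.

\item[(T3)] \cite{Oli}. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ copies of $\xi\in\RR^N$, where $(\E\inner{b,\xi}^4)^{1/2}\le h\,\E\inner{b,\xi}^2<\infty$ for all $b$. There is an absolute constant $C$ such that, if $n\ge Ch^2(N+\log(2/\delta))$, then $\frac1n\sum_j\xi_j\xi_j^T\succeq\frac12\E\xi\xi^T$ with probability at least $1-\delta$.

\item[(T4)] \cite{Jan}. Let $H_k$ be the orthonormal Hermite polynomials. If $z,z'$ are jointly Gaussian standard variables with correlation $\tau$, then $\E[H_k(z)\mid z']=\tau^kH_k(z')$. A polynomial $Z$ of degree at most $q$ in a Gaussian vector satisfies $\norm{Z}_{L^4}\le3^{q/2}\norm{Z}_{L^2}$.

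\item[(T5)] \cite[Lemma C.1]{NM}. Under Assumption \ref{ass:act} and LeCun's initialization, suppose that $\sqrt{n_l}\ge t$ for $1\le l<L$. Then $\norm{F_L(\theta_0)}_F\le2^{L-1}(\sqrt{n_L}+t)\norm{X}_F/\sqrt d$ with probability at least $1-Le^{-t^2/2}$.
\end{itemize}

\section{Proofs for the General Framework}

\subsection{Comparison with the initial condition of \cite{NM}}\label{app:compare}

Let $\bar\lambda_l=\frac23(1+\norm{W_l^0}_2)$ for $l\le2$, and $\bar\lambda_l=\norm{W_l^0}_2$ for $l\ge3$. Take $\lambda=\lambda_F$. In terms of $\mu$ and $R$, the first inequality of \cite[Assumption 3.1]{NM} reads
\[
R\,\Big(\frac32\Big)^{L-1}\norm{X}_F\Big(\prod_{p=3}^L\bar\lambda_p\Big)\max\Big(\frac{2\bar\lambda_1\bar\lambda_2}{\min_{l\ge3}\lambda_l\bar\lambda_l},\bar\lambda_1,\bar\lambda_2\Big)\le\mu .
\]
Since $\mu\le\lambda_F\lambda_{3\to L}/2$, $2\bar\lambda_2\ge1$ and $\lambda_l\le\bar\lambda_l$, it implies
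\[
R\le\frac{\lambda_F}{2\norm{X}_F(1+\norm{W_1^0}_2)}\Big(\prod_{p=3}^L\frac{\lambda_p}{\bar\lambda_p}\Big)\min(1,\bar\lambda_3^2,\dots,\bar\lambda_L^2).
\]
The right side is at most $\lambda_F/(2\norm{X}_2)$. It is also at most $\lambda_l/2$ for each $l\ge3$, because $\lambda_F\le\norm{X}_F\norm{W_1^0}_2$ and $\min(1,\bar\lambda_l^2)\le\bar\lambda_l$. This gives \eqref{eq:init}.

\subsection{Proof of Theorem \ref{thm:class}}\label{app:class}

At initialization $F_1W_2=0$, so $F_L=0$ and $\Phi(\theta_0)$ does not depend on $\alpha$. Almost surely, $\lambda_l>0$ for all $l\ge3$. Also $\lambda_J$ is proportional to $\alpha$, and it is positive if the map
\begin{equation}\label{eq:map}
B\mapsto X^T\big(\sigma'(XU)\circ(BV^T)\big)
\end{equation}
is injective. In that case $R\to0$ as $\alpha\to\infty$, while $\lambda_J/\kappa$ has a positive limit, so \eqref{eq:init} holds for large $\alpha$.

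The Gram determinant of \eqref{eq:map} is analytic in $(U,V)$. It therefore suffices to find one pair for which the map is injective. For $u\in\RR^d$, put $T_u=X^T\diag(\sigma'(Xu))$.

\emph{Claim.} On every subspace of $\RR^N$ of dimension $k$, with $1\le k\le d-1$, some $T_u$ is injective.

Assume the claim, and let $p=\lceil N/(d-1)\rceil$. Choose $u_1,\dots,u_p$ in turn, so that each choice lowers the dimension of the common kernel of the $T_{u_j}$ by at least $d-1$, or to zero. The final kernel is trivial. For each pair $(j,c)\in[p]\times[n_2]$, use one neuron whose column of $U$ is $u_j$ and whose row of $V$ is the $c$-th basis vector. If $B$ is in the kernel of \eqref{eq:map}, then every $T_{u_j}$ annihilates every column of $B$. Hence $B=0$.

To prove the claim, let the columns of $Z\in\RR^{N\times k}$ be a basis of the subspace. Choose $P\in\RR^{d\times k}$ such that all $k\times k$ minors of $XP$ are nonzero; a generic $P$ will do. By the Cauchy--Binet formula,
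\begin{equation}\label{eq:CB}
\det(P^TT_uZ)=\sum_{|I|=k}c_I\prod_{i\in I}\sigma'(\inner{x_i,u}),
\end{equation}
and $c_I\ne0$ for some $I$. Fix this $I$, and suppose that \eqref{eq:CB} vanishes for all $u$.

For each other set $I'$ of size $k$, choose $i\in I\setminus I'$. As $k+1\le d$, there is a direction orthogonal to all $x_j$ with $j\in I'$, but not to $x_i$. Differentiation in this direction kills the term $I'$. Apply all of these derivatives to \eqref{eq:CB}. The variables $z_i=\inner{x_i,u}$, $i\in I$, range over all of $\RR^k$, and we obtain
\[
\pi(\partial_z)\prod_{i\in I}\sigma'(z_i)\equiv0,
\]
where $\pi$ is a product of nonzero linear forms. If $\sigma',\sigma'',\dots$ were linearly independent, their tensor products would be too, which would force $\pi=0$. So $\sigma'$ solves a nontrivial linear differential equation with constant coefficients. Being bounded on $\RR$, it is a finite trigonometric sum. Having a limit at $+\infty$, it is constant. This contradicts the non-linearity of $\sigma$. \qed

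\section{Proof for LeCun's Initialization (Theorem \ref{thm:lecun})}\label{app:lecun}

Each $(W_1^0)^Tx_i$ is a standard Gaussian vector. By (T1), all of them have norm at most $2\sqrt{n_1}$, except with probability $Ne^{-n_1/2}\le e^{-N}$. By (T1), (T5) and the definition of $p_F$, with the stated probability we have in addition
\[
\norm{W_l^0}_2\le2\ \ (l\ge2),\qquad\lambda_l\ge\tfrac1{101}\ \ (l\ge3),\qquad
\sqrt{2\Phi(\theta_0)}\le2^{L-1}s\sqrt N,\qquad\lambda_F\ge\tfrac12\sqrt{n_1\lambda_*}.
\]
Take $(\lambda,\kappa)=(\lambda_F,\norm{X}_2)$. For some $C_0=C_0(\gamma)$,
\[
\mu\ge\frac14\Big(\frac\gamma{202}\Big)^{L-2}\sqrt{n_1\lambda_*},\qquad R\le C_0^Ls\sqrt{\frac N{n_1\lambda_*}} .
\]
Condition \eqref{eq:init} holds if $R\le1/202$ and $R\le\sqrt{n_1\lambda_*}/(4\norm{X}_2)$. For this it is enough that
\[
n_1\lambda_*\ge(202\,C_0^Ls)^2N\qquad\text{and}\qquad n_1\lambda_*\ge4C_0^Ls\sqrt N\norm{X}_2 .
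\]
Both follow from \eqref{eq:lecun} for large $C$, since $s\ge1$ and $\norm{X}_2\ge\sqrt N$.

As $2R\le1$ and $d\le N\le n_1$, the numbers $\omega=3$ and $H=3\sqrt{n_1}$ are norm bounds on $\cB(2R)$. Hence $Q\le C^LsNn_1$ and $\mu^2\ge n_1\lambda_*/C^L$ for large $C$. Theorem \ref{thm:main} now applies. \qed

\section{Proofs for ReLU Networks}\label{app:relu}

Throughout this appendix $\sigma$ is ReLU. We first prove a deterministic convergence criterion, and then verify it at He's initialization.

\subsection{Descent without smoothness}

\begin{proposition}\label{prop:ns}
Let $\mu>0$ and $\rho\ge4\norm{r(\theta_0)}/\mu$, and let $\omega,H$ be norm bounds on $\cB(\rho)$. Suppose that $\norm{\bar J^Tv}\ge\mu\norm{v}$ for all $v$ and all $\bar J$ in the convex hull of $\{J(\theta):\theta\in\cB(\rho)\}$. There is $\eta_0>0$, depending only on $\mu,\rho,\omega,H,N$ and the architecture, such that for $0<\eta\le\eta_0$ GD converges to a point of zero loss and
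\[
\Phi(\theta_k)\le2e^{-\eta\mu^2k/4}\Phi(\theta_0).
\]
\end{proposition}

The proof combines an energy-increment argument, a standard device in analysis, with a stable form of the chain rule for nonsmooth functions \cite{DDKL,BP}. General rates for subgradient descent on semialgebraic functions, obtained from stratifications, appear in \cite{CS}.

\begin{lemma}\label{lem:chain}
There is $\Gamma$, depending only on $\rho,\omega,H,N$ and the architecture, with the following property. Let $\theta,\theta+\Delta\in\cB(\rho)$. Let $\vartheta:[0,1)\to\cB(\rho)$ be a step function with $\norm{\vartheta(\tau)-\theta-\tau\Delta}\le\epsilon$ for all $\tau$. Then
\[
\Big\|r(\theta+\Delta)-r(\theta)-\int_0^1J(\vartheta(\tau))\Delta\,d\tau\Big\|\le\Gamma\epsilon .
\]
\end{lemma}

\begin{proof}
Fix a sample. Plain symbols denote values at $\theta+\tau\Delta$, and tildes denote values at $\vartheta(\tau)$. By induction on $l$, each coordinate $g_{l,j}$ is a continuous piecewise polynomial in $\tau$ of degree at most $l$, with a number of pieces bounded in terms of the architecture. So $[0,1]$ splits into at most $P$ intervals on which $g_{l,j}$ is monotone, where $P$ depends only on the architecture. Consequently,
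\begin{equation}\label{eq:mono}
\int_0^1|\dot g_{l,j}|\,\mathbf 1\{|g_{l,j}|\le M\epsilon\}\,d\tau\le2PM\epsilon .
\end{equation}
Recursion \eqref{eq:deriv} holds for almost every $\tau$. Let $v_l$ solve the same recursion at $\vartheta(\tau)$. Then $v_1=\dot g_1$, and $v_L$ is the part of $J(\vartheta(\tau))\Delta$ that belongs to our sample. Subtracting the recursions gives
\begin{align*}
v_{l+1}-\dot g_{l+1}={}&\Delta_{l+1}^T(\tilde h_l-h_l)+\tilde W_{l+1}^T\tilde D_l(v_l-\dot g_l)\\
&+(\tilde W_{l+1}-W_{l+1})^T\tilde D_l\dot g_l+W_{l+1}^T(\tilde D_l-D_l)\dot g_l .
\end{align*}
By Lemma \ref{lem:lip}, $\norm{\tilde g_l-g_l}\le M\epsilon$ and $\norm{\dot g_l}\le2\rho M$. In particular, the $j$-th diagonal entry of $\tilde D_l-D_l$ vanishes unless $|g_{l,j}|\le M\epsilon$. With \eqref{eq:mono}, we get
\[
\int_0^1\norm{v_{l+1}-\dot g_{l+1}}\,d\tau\le\omega\int_0^1\norm{v_l-\dot g_l}\,d\tau+(4\rho+2\omega n_lP)M\epsilon .
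\]
Iterate this bound over $l$ and sum over the samples. The lemma follows because $\int_0^1\dot g_L\,d\tau$ is the change in the output.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ns}]
Let $M_0=\sqrt NM$, and note that $\mu\le M_0$. Fix an integer $q\ge\max(2,96\Gamma M_0/\mu^2)$, and set
\[
K=q^{q^2},\qquad\eta_0=\frac{\mu^2}{96M_0^4K},\qquad T=\eta K\le\frac{\mu^2}{96M_0^4}.
\]
We cut the trajectory into windows of $K$ steps. Denote the iterates of one window by $\phi_0,\dots,\phi_K$. Put $r=r(\phi_0)$, $a=\norm{r}$ and $\zeta_k=J(\phi_k)^Tr(\phi_k)$. We may suppose that $a>0$. The induction hypothesis, true for the first window, is
\begin{equation}\label{eq:ind2}
\norm{\phi_0-\theta_0}\le4\big(\norm{r(\theta_0)}-a\big)/\mu .
\end{equation}
Let $G=2M_0a$. Since $TG\le a/\mu$, the ball of radius $TG$ around $\phi_0$ lies in $\cB(\rho)$. Induction on $k\le K$, using Lemma \ref{lem:lip}, gives
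\begin{equation}\label{eq:window}
\norm{\phi_k-\phi_0}\le\eta kG,\qquad\norm{r(\phi_k)-r}\le M_0TG\le a/48,\qquad\norm{\zeta_k}\le G .
\end{equation}

\emph{Step 1: choosing a scale.}
For $0\le j\le q^2$, split $\{0,\dots,K-1\}$ into consecutive blocks of length $q^j$. Let $\zeta_k^{(j)}$ be the average of $\zeta$ over the block containing $k$. These averaging operators are nested orthogonal projections, so
\[
\sum_{j=0}^{q^2-1}\frac1K\sum_{k<K}\norm{\zeta_k^{(j)}-\zeta_k^{(j+1)}}^2\le G^2 .
\]
By the pigeonhole principle and Cauchy--Schwarz, there is $j<q^2$ with
\[
\frac1K\sum_{k<K}\norm{\zeta_k^{(j)}-\zeta_k^{(j+1)}}\le G/q .
\]

\emph{Step 2: the path is almost straight at this scale.}
Let $I=\{p,\dots,p+n-1\}$ be a block of length $n=q^{j+1}$. Let $\zeta_I$ and $J_I$ be the averages of $\zeta_k$ and $J(\phi_k)$ over $I$. We compare $\vartheta(\tau)=\phi_{p+\lfloor\tau n\rfloor}$ with the segment $\phi_p-\tau\eta n\zeta_I$, which ends at $\phi_{p+n}$.

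When $\tau n$ is a multiple of $q^j$, their difference is $-\eta\sum_{p\le k<p+\tau n}(\zeta_k^{(j)}-\zeta_k^{(j+1)})$. Between two such times, each of them moves by at most $\eta q^jG$. Their distance is thus at most
\[
\epsilon_I=\frac{2\eta nG}q+\eta\sum_{k\in I}\norm{\zeta_k^{(j)}-\zeta_k^{(j+1)}},\qquad\text{and}\qquad\sum_I\epsilon_I\le\frac{3TG}q .
\]

\emph{Step 3: descent over the window.}
By Lemma \ref{lem:chain}, $r(\phi_{p+n})-r(\phi_p)$ is within $\Gamma\epsilon_I$ of $-\eta nJ_I\zeta_I$. By \eqref{eq:window}, $\norm{J_I^Tr-\zeta_I}\le M_0^2TG$. Let $\bar\zeta$ be the average of $\zeta$ over the whole window. Convexity gives $\sum_I\eta n\norm{\zeta_I}^2\ge T\norm{\bar\zeta}^2$. Summing over the blocks, we obtain
\[
\inner{r,r(\phi_K)-r}\le-T\norm{\bar\zeta}^2+T^2M_0^2G^2+3a\Gamma TG/q .
\]
Adding $\frac12\norm{r(\phi_K)-r}^2\le\frac12T^2M_0^2G^2$ yields
\[
\Phi(\phi_K)-\Phi(\phi_0)\le-T\norm{\bar\zeta}^2+Ta^2\Big(6TM_0^4+\frac{6\Gamma M_0}q\Big)\le-T\norm{\bar\zeta}^2+\frac{T\mu^2a^2}8 .
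\]
The hypothesis, applied to the average of $J(\phi_k)$ over the window, gives $\norm{\bar\zeta}\ge\mu a-M_0^2TG\ge\mu a/2$. We conclude that
\[
\phi_K=\phi_0-T\bar\zeta,\qquad\Phi(\phi_K)\le\Phi(\phi_0)-\frac T2\norm{\bar\zeta}^2\le\Big(1-\frac{T\mu^2}4\Big)\Phi(\phi_0).
\]

\emph{Step 4: conclusion.}
The derivation of \eqref{eq:length}, with $T$ and $\mu/2$ in place of $\eta$ and $\mu$, gives $\norm{\phi_K-\phi_0}\le4(a-\norm{r(\phi_K)})/\mu$. This proves \eqref{eq:ind2} for the next window, and it shows that the endpoints of the windows converge. Since $a\to0$, all the iterates converge by \eqref{eq:window}. The same bound gives
\[
\Phi(\theta_k)\le(49/48)^2e^{-(\eta k-T)\mu^2/4}\Phi(\theta_0)\le2e^{-\eta\mu^2k/4}\Phi(\theta_0).\qedhere
\]
\end{proof}

\subsection{Stability of backpropagation for one sample}

The next lemma follows the scheme of Allen-Zhu, Li and Song \cite{ALS}. We include a proof because we need all layers to vary.

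\begin{lemma}\label{lem:stab}
There is an absolute constant $C_1$ with the following property. Consider He's initialization with hidden widths $m\ge\max(d,n_L,L^{C_1})$, and fix $x$ with $\norm{x}=\sqrt d$. With probability at least $1-L^{C_1n_L}\exp(-m/L^{C_1})$:
\begin{itemize}
\item[(i)] at $\theta_0$, we have $\norm{h_l}\le2\sqrt m$ for $l<L$ and $\norm{W_l}_2\le5$ for $l\ge2$;
\item[(ii)] every $\bar A$ in the convex hull of $\{A(x;\theta):\theta\in\cB(L^{-C_1})\}$ satisfies $\frac18\le\norm{\bar Ae}\le L^{C_1}$ for all unit vectors $e$.
\end{itemize}
\end{lemma}

\begin{proof}
Call an event \emph{likely} if it fails with probability at most $\exp(-m/L^{O(1)})$ once $m\ge L^{O(1)}$. An intersection of $mL^{O(1)}$ likely events is likely. The constants $c,C$ below are absolute. Unprimed symbols refer to $\theta_0$. Fix a unit vector $e\in\RR^{n_L}$, and put
\[
P_{a,b}=W_aD_aW_{a+1}\cdots D_{b-1}W_b\qquad(2\le a\le b\le L).
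\]

\emph{Step 1: norms at initialization.}
By (T1), it is likely that $\norm{W_l}_2\le5$ for all $l\ge2$. Let $2\le l<L$, condition on the layers below $l$, and suppose that $h_{l-1}\ne0$. For a vector $v$ determined by those layers,
\[
\norm{D_lW_l^Tv}^2=\sum_j\mathbf 1\{\inner{w_j,h_{l-1}}>0\}\inner{w_j,v}^2,
\]
where the $w_j$ are the columns of $W_l$. By the symmetry $w_j\mapsto-w_j$, this sum has mean $\norm{v}^2$. By Bernstein's inequality, it lies in $(1\pm1/L)\norm{v}^2$ except with probability $2e^{-cm/L^2}$. In the same way, $\norm{h_1}^2\in(1\pm1/L)m$. Multiply these estimates over the layers. For each fixed $v$, except with probability $CL^2e^{-cm/L^2}$,
\begin{equation}\label{eq:forward}
\tfrac12\sqrt m\le\norm{h_l}\le2\sqrt m,\qquad\tfrac12\norm{v}\le\norm{D_bP_{a,b}^Tv}\le2\norm{v}
\end{equation}
for all $1\le l<L$ and $2\le a\le b<L$. Together with $\norm{W_b}_2\le5$, this gives $\norm{P_{a,b}^Tv}\le10\norm{v}$ for all $b\le L$.

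Split the $m$ coordinates into $O(L^2)$ groups, each of size at most a small multiple of $m/L^2$. A union bound over a $\frac12$-net for each group shows that, likely, each $P_{a,b}^T$ has norm at most $20$ on vectors supported in one group. By Cauchy--Schwarz, it is therefore likely that $\norm{P_{a,b}}_2\le\Lambda:=CL$ for all $a,b$. Set
\[
\Lambda_1=3L\Lambda^2,\qquad\epsilon=\frac1{72L\Lambda\Lambda_1},\qquad\rho=\frac{\epsilon^6}{8L\Lambda_1}.
\]

\emph{Step 2: sparse directions.}
Call a diagonal matrix \emph{sparse} if its entries lie in $[-1,1]$ and at most $3\epsilon^4m$ of them are nonzero. For fixed unit vectors $u,v$, we have $u^TP_{a,b}v=\inner{z,W_bv}$, where $z$ is independent of $W_b$. On the event of Step 1, $\norm{z}\le\Lambda$. Since $W_bv\sim\cN(0,2I/m)$,
\[
\PP\big(|u^TP_{a,b}v|>\Lambda\epsilon,\ \norm{z}\le\Lambda\big)\le2e^{-\epsilon^2m/4}.
\]
Take a $\frac14$-net for each support of size $\lfloor3\epsilon^4m\rfloor$. The number of pairs of net points is at most $\exp(C\epsilon^4\log(1/\epsilon)m)$. This is at most $e^{\epsilon^2m/8}$ if the constant in $\Lambda$ is large enough. It is thus likely that, for all sparse $E,E'$,
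\begin{equation}\label{eq:sparse}
\norm{EP_{a,b}E'}_2\le2\Lambda\epsilon\quad(b<L),\qquad\norm{EP_{a,L}e}\le2\Lambda\epsilon .
\end{equation}

\emph{Step 3: perturbed products.}
In $P_{a,b}$, replace each $D_l$ by a diagonal matrix $D_l+E_l$ with entries in $[0,1]$, where $E_l$ is sparse. Expand in the $E_l$. There are at most $L^k$ terms with $k\ge1$ such factors, and by \eqref{eq:sparse} each has norm at most $\Lambda^2(2\Lambda\epsilon)^{k-1}$. The new product therefore has norm at most $\Lambda+2L\Lambda^2\le\Lambda_1$.

Next, also replace each $W_l$ by $W_l+\Delta_l$, where $\norm{\Delta_l}_2\le\rho$. We call the result an \emph{admissible} product. Expanding in the $\Delta_l$ bounds its norm by $\sum_{k\ge0}L^k\Lambda_1^{k+1}\rho^k\le2\Lambda_1$.

\emph{Step 4: few signs change.}
Given the lower layers and the bounds on $\norm{h_{l-1}}$, the coordinates of $g_l$ are independent centered Gaussians of variance at least $1/2$. By Hoeffding's inequality, it is likely that each hidden layer has at most $2\epsilon^4m$ coordinates with $|g_{l,j}|\le\epsilon^4/2$.

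Let $\theta'\in\cB(\rho)$, with $W_l'=W_l+\Delta_l$, and let $S_l=\{j:g_{l,j}g_{l,j}'\le0\}$. We show by induction on $l<L$ that $|S_l|\le3\epsilon^4m$. We can write $h_a'-h_a=D_a''(g_a'-g_a)$, where $D_a''$ is diagonal, has entries in $[0,1]$, and agrees with $D_a$ outside $S_a$. Then
\[
g_l'-g_l=\sum_{a=1}^l\big(W_l'^TD_{l-1}''\cdots W_{a+1}'^TD_a''\big)\Delta_a^Th_{a-1}.
\]
The bracket is the identity for $a=l$. For $a<l$, by the induction hypothesis, it is the transpose of an admissible product times $D_a''$. Hence
\[
\norm{g_l'-g_l}\le4L\Lambda_1\rho\sqrt m=\epsilon^6\sqrt m/2 .
\]
So at most $\epsilon^4m$ coordinates move by more than $\epsilon^4/2$, and $|S_l|\le3\epsilon^4m$ follows. In particular, each $D_l'-D_l$ is sparse and $\norm{A(x;\theta')}_2\le2\Lambda_1$.

\emph{Step 5: the lower bound.}
For $L=2$ we have $A=I$, so let $L\ge3$. Put $b_L=e$ and $b_l=D_lP_{l+1,L}e$, so that $b_2=A(x;\theta_0)e$. Telescoping gives
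\[
b_2'-b_2=\sum_{l=2}^{L-1}\big(D_2'W_3'\cdots D_{l-1}'W_l'\big)\big[D_l'\Delta_{l+1}b_{l+1}+(D_l'-D_l)P_{l+1,L}e\big],
\]
where the first factor is the identity for $l=2$. By Steps 2--4, for all $\theta'\in\cB(\rho)$,
\[
\norm{b_2'-b_2}\le2L\Lambda_1(\Lambda\rho+2\Lambda\epsilon)\le1/12 .
\]

Write $b_2=ZW_Le$, where $Z=D_2W_3\cdots W_{L-1}D_{L-1}$, or $Z=D_2$ if $L=3$. The matrix $Z$ is independent of $W_L$, and likely $\norm{Z}_2\le\Lambda$. It is also likely that $D_2$ has at least $m/3$ nonzero entries. By \eqref{eq:forward}, applied to the basis vectors, the corresponding rows of $Z$ likely have norm at least $1/2$. For such $Z$,
\[
\E_{W_L}\norm{ZW_Le}^2=2\norm{Z}_F^2/m\ge1/6 .
\]
Moreover, $\norm{ZW_Le}$ is a $\Lambda\sqrt{2/m}$-Lipschitz function of a standard Gaussian vector. By (T1), it is likely that $\norm{b_2}\ge1/3$. Then $\norm{\bar Ae}\ge1/4$ for every $\bar A$ in the convex hull.

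Finally, take a union bound over $e$ in a $1/(16\Lambda_1)$-net, which has $L^{O(n_L)}$ points. Since $\norm{\bar A}_2\le2\Lambda_1$, the lower bound $1/8$ follows for all unit vectors. As $\rho=L^{-O(1)}$ and $\Lambda_1=L^{O(1)}$, the lemma is proved.
\end{proof}

\subsection{Proof of Theorem \ref{thm:relu}}

Condition \eqref{eq:relu} implies $m\ge L^Cn_LN$. For large $C$, Lemma \ref{lem:stab} therefore holds for all $N$ samples, except with probability $e^{-N}$.

Condition on hidden layers for which $\norm{h_{L-1}}\le2\sqrt m$ for all samples. Applying (T1) to $W_L^0$ gives $\norm{F_L(\theta_0)}_F\le3\sqrt N(\sqrt{n_L}+t)$, except with probability $e^{-t^2/2}$. Thus $\norm{r(\theta_0)}\le3s\sqrt N$. Passing from LeCun's variance to He's multiplies $\lambda_F$ by $\sqrt2$, so $\lambda_F\ge\frac12\sqrt{m\lambda_*}$ except with probability $p_F$. We work on the intersection of these events, and set
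\[
\mu=\frac{\sqrt{m\lambda_*}}{32},\qquad\rho=\frac{12s\sqrt N}\mu\ge\frac{4\norm{r(\theta_0)}}\mu .
\]
For large $C$, condition \eqref{eq:relu} gives $\rho\le L^{-C_1}$ and $L^{C_1}\norm{X}_2\rho\le\mu$.

Let $\bar J=\sum_j\pi_jJ(\theta^j)$ be a convex combination with $\theta^j\in\cB(\rho)$, and let $B_j=B(\theta^j,E)$. By \eqref{eq:blocks}, the $W_2$-block of $\bar J^T\vecop(E)$ is
\[
F_1(\theta_0)^T\sum_j\pi_jB_j+\sum_j\pi_j\big(F_1(\theta^j)-F_1(\theta_0)\big)^TB_j .
\]
Lemma \ref{lem:stab}(ii), applied row by row, gives $\norm{\sum_j\pi_jB_j}_F\ge\norm{E}_F/8$ and $\norm{B_j}_F\le L^{C_1}\norm{E}_F$. Since $\lambda_F\ge16\mu$,
\[
\norm{\bar J^T\vecop(E)}\ge\big(\lambda_F/8-L^{C_1}\norm{X}_2\rho\big)\norm{E}_F\ge\mu\norm{E}_F .
\]
By Lemma \ref{lem:stab}(i), $\omega=6$ and $H=3\sqrt m$ are norm bounds on $\cB(\rho)$. None of $\mu,\rho,\omega,H$ is random, so Proposition \ref{prop:ns} completes the proof. \qed

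\section{Proofs for the Lower Bound on $\lambda_F$}\label{app:lambda}

Let $\xi=\sigma(Xw)$ with $w\sim\cN(0,I_d/d)$. The columns $\xi_j$ of $F_1(\theta_0)$ are independent copies of $\xi$, and $\lambda_F^2=\lambda_{\min}(\sum_j\xi_j\xi_j^T)$.

\subsection{Proof of Theorem \ref{thm:lambda}}

(a) We have $\norm{\xi}\le\norm{Xw}$. The right side is a $\sqrt N$-Lipschitz function of a standard Gaussian vector, with second moment $N$ and fourth moment at most $3N^2$. Let $\tau^2=4\log(4N/\lambda_*)$, and replace $\xi$ by zero when $\norm{\xi}>(1+\tau)\sqrt N$. This can only decrease $\lambda_F$. By (T1) and Cauchy--Schwarz, it changes $\E\xi\xi^T$ by at most $\sqrt3Ne^{-\tau^2/4}\le\lambda_*/2$ in operator norm. Now (T2) gives
\[
p_F\le N\exp\Big(-\frac{n_1\lambda_*}{16(1+\tau)^2N}\Big)\le\delta .
\]

(b) Let $u_i=x_i/\sqrt d$, $z_i=\inner{x_i,w}$ and $\nu=N^{-a}$. We may assume $\nu\le1/3$. Expand $\sigma=\sum_kc_kH_k$. As $|\sigma(x)|\le|x|$ and $\sigma$ is not linear, it is not a polynomial. We can therefore fix $q\ge3/a$ with $c_q\ne0$. By (T4),
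\[
(G_*)_{ij}=\sum_kc_k^2\inner{u_i,u_j}^k,
\]
and each $k$ contributes a positive semidefinite matrix. Gershgorin's theorem for the term $k=q$ gives $\lambda_*\ge c_q^2(1-N\nu^q)\ge c_q^2/2$.

By (T3), it remains to prove that $\norm{Z}_{L^4}\le C\norm{Z}_{L^2}$ for $Z=\sum_ib_i\sigma(z_i)$ and all unit vectors $b$. We treat low and high degrees separately, in the spirit of \cite{MMM}. Let
\[
\psi=\sum_{k\ge q}c_kH_k,\qquad Z_1=\sum_ib_i\psi(z_i),\qquad Z_0=Z-Z_1 .
\]
The function $\psi$ differs from $\sigma$ by a polynomial, so all its Gaussian moments are finite. The variable $Z_0$ is the orthogonal projection of $Z$ onto polynomials of degree less than $q$. By (T4), $\norm{Z_0}_{L^4}\le3^{q/2}\norm{Z}_{L^2}$.

Expand $\E Z_1^4$ as a sum over quadruples of indices. Those in which no index occurs exactly once contribute at most $3\norm{\psi}_{L^4}^4$.

Now suppose that $i$ occurs exactly once. The other indices give at most three distinct vectors $u_j$, whose Gram matrix is at least $(1-2\nu)I\succeq I/3$. The projection of $u_i$ onto their span therefore has norm at most $3\nu$. By (T4), the conditional expectation of $\psi(z_i)$ given those $z_j$ has $L^2$ norm at most $(3\nu)^q\norm{\psi}_{L^2}$. By H\"older's inequality and $\norm{b}_1^4\le N^2$, all such quadruples together contribute at most
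\[
N^2(3\nu)^q\norm{\psi}_{L^2}\norm{\psi}_{L^6}^3\le3^q\norm{\psi}_{L^2}\norm{\psi}_{L^6}^3 .
\]
So $\norm{Z_1}_{L^4}$ is bounded in terms of $\sigma$ and $a$. Since $\norm{Z}_{L^2}^2\ge\lambda_*\ge c_q^2/2$, the moment comparison follows. \qed

\subsection{Proof of Corollary \ref{cor}}

For $i\ne j$, conditioning on $x_j$ gives $\PP(|\inner{x_i,x_j}|>d^{3/4})\le2e^{-c\sqrt d}$, where $c=c(c_1)>0$. As $d^{-1/4}\le N^{-1/(4k)}$, Theorem \ref{thm:lambda}(b) applies with $a=1/(4k)$, except with probability $2N^2e^{-c\sqrt d}$.

For a fixed unit vector $u$, the quantity $\norm{Xu}^2$ is a sum of $N$ independent sub-exponential variables. Bernstein's inequality and a union bound over a net of size $5^d\le5^N$ give $\norm{X}_2\le C(c_1)\sqrt N$, except with probability $2e^{-N}$. On these two events $\sqrt N\norm{X}_2/\lambda_*\le C'N$, and $p_F\le e^{-N}$ whenever $n_1\ge C'N$. \qed

\end{document}
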